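\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GH}{G_{\mathrm H}}
\newcommand{\RH}{R_{\mathrm H}}
\DeclareMathOperator{\osc}{osc}

\title{The limits of spatial uniformity in a stochastic PDE model of volume transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
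In volume transmission, nerve varicosities set the concentration of a neurotransmitter in a brain region by alternately releasing and absorbing it. Lawley and Shankar treated the varicosities as holes of size $\eps$ in a three-dimensional domain. For congruent holes that fire the same fraction of the time, they found that the mean concentration away from the holes is constant in space up to $O(\eps^3)$. We determine how much smaller the spatial variation can be. We assume a fixed number of holes, reversible Markov firing with a common firing fraction, and magnified holes that are topological balls with bounded $C^m$ geometry, $m\ge3$. The answer is governed by Lawley and Shankar's second order coefficient, viewed as a function of the positions of the holes. If the positions are not a critical point of this function, then the least variation over all such shapes is $\exp(-\Theta(\eps^{-1/(m-1)}\log\frac1\eps))$. The upper bound comes from finely wrinkled spheres, and we find to leading order the excess surface area that constancy to all orders requires. Near a nondegenerate critical point, there are nearly spherical holes for which the mean is exactly constant. For synchronous firing, an exactly constant mean occurs in every bounded smooth domain and for any number of holes. For two or more independently firing holes in a ball, there is no critical point.
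\end{abstract}

\section{Introduction}

Neurons that use serotonin or dopamine often act on a whole region of the brain, a process known as volume transmission. Their axons carry swellings, called varicosities, which release neurotransmitter into the extracellular space during firing and take it back up in between. A basic question is how evenly a set of small, isolated varicosities can supply the region.

Lawley and Shankar \cite{LS} studied this question for the diffusion equation in a domain with $N$ holes of size $\eps$ that switch randomly between being sources and sinks. They calculated two terms of the large time mean concentration $v$ by formal matched asymptotics. If the holes have a common shape and a common firing fraction, then away from the holes
\begin{equation}\label{LSexp}
v(x)=\eps\theta^{(1)}+\eps^2\theta^{(2)}+O(\eps^3),
\end{equation}
where neither coefficient depends on $x$. They also observed that $v$ is exactly constant for one spherical hole at the center of a ball.

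In this paper, we determine how far this spatial constancy can be improved. For congruent holes, the error in \eqref{LSexp} is in general sharp. If the shapes may differ slightly, then $v$ can be made constant to all orders in $\eps$, wherever the holes are placed. There is nevertheless an obstruction beyond all orders, namely the gradient of $\theta^{(2)}$ with respect to the positions. When this gradient is nonzero, we prove a stretched exponential lower bound on the variation of $v$ and construct holes that match it. Near nondegenerate zeros of the gradient, we construct holes for which $v$ is exactly constant.

Mathematically, $v$ is a harmonic function, and flattening it means cancelling its multipole moments at each hole. Deforming a sphere by a spherical harmonic of degree $l$ changes the moment of degree $l$ at first order, unless $l=1$, when the deformation is a translation. The dipole moment must therefore be cancelled at second order. This can be done by wrinkling one side of the hole, which adds releasing surface on that side. The wrinkles need a slope of order $\eps$. To leave the first $k$ moments undisturbed, they need a wavelength of order at most $1/k$. Their $C^m$ norm is then at least of order $\eps k^{m-1}$, which limits $k$ to order $\eps^{-1/(m-1)}$.

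We now describe the related work. The model was introduced in one dimension in \cite{LBR} and in higher dimensions in \cite{L18}, where constancy at leading order was proved for spherical holes. The expansion \eqref{LSexp} uses the method of \cite{WK}; see \cite{B24} for a recent review. We know of no earlier result on constancy beyond second order for general domains in this model.

Several of our tools come from other areas. The use of integral equations that are regular at $\eps=0$ follows \cite{DLM}, and the first step of our lower bound is Reichel's characterization of balls \cite{Rei}. The amplification of a boundary flux by roughness is well known in homogenization \cite{CFP}. Using fine oscillations to evade a rigidity theorem goes back to Nash \cite{Nash}. The closest instance is the work of Lewis and Vogel \cite{LV}, who added small bumps to spheres to make harmonic measure equal to surface measure. Cancelling many multipoles of a small inclusion is the idea behind the enhanced cloaking of \cite{AKLL}, where layered coatings are used. Finally, our exactly constant examples follow the scheme used for other small overdetermined domains in \cite{FR,PS}.

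The paper is arranged as follows. We state the results below and formulate the problem in section~\ref{sec:setup}. Section~\ref{sec:asym} expands the multipole moments of $v$. Section~\ref{sec:lower} proves the lower bounds, and section~\ref{sec:ex} constructs the examples. We end with a brief discussion.

\subsection{Main results}

Let $U\subset\R^3$ be a bounded, connected, smooth domain containing varicosities $V_1,\dots,V_N$. Firing is controlled by an irreducible, reversible Markov jump process. Throughout the paper, every neuron fires the same fraction $p\in(0,1)$ of the time, and
\[
q:=1-p,\qquad \theta:=p/q.
\]
For spheres of radius $\eps$ centered at $\bx=(x_1,\dots,x_N)$, the coefficients in \eqref{LSexp} are
\[
\theta^{(1)}=\theta,\qquad \theta^{(2)}=\frac{H(\bx)}{N},\qquad H=\sum_{n=1}^N h_n,
\]
where $h_n(\bx)$ is given in terms of Green's functions in \eqref{Hdef}. We write $\nabla_nH$ for the gradient with respect to the $n$-th position.

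Fix distinct points $x_1,\dots,x_N\in U$, an integer $m\ge3$, and a constant $M$. We call the varicosities \emph{admissible} if $V_n$ is the region enclosed by $x_n+\eps Y_n(\Sph)$, where $Y_n:\Sph\to\R^3$ satisfies
\[
\|Y_n\|_{C^m}\le M,\qquad |Y_n(\omega)-Y_n(\omega')|\ge|\omega-\omega'|/M .
\]
We take $M$ large enough that these conditions hold in a $C^m$ neighborhood of the identity map. Admissible varicosities need not be convex or close to spheres.

Fix $\delta\in(0,1/6)$ so that the closed balls $\overline B(x_n,6\delta)$ are disjoint and lie in $U$. The outer region is $E_\delta:=\overline U\setminus\cup_nB(x_n,\delta)$. Fix also an arbitrary open ball $B_0\subset E_\delta$, and write $\osc_Xv:=\sup_Xv-\inf_Xv$. Constants may depend on all of this fixed data, but not on $\eps$ or on the shapes.

We first record that \eqref{LSexp} cannot be improved under its own hypothesis.

\begin{proposition}\label{prop:cong}
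Suppose $h_1(\bx),\dots,h_N(\bx)$ are not all equal. Then there is $c>0$ such that $\osc_{E_\delta}v\ge c\eps^3$ for all small $\eps$ and all admissible, mutually congruent varicosities.
\end{proposition}

Our main result allows the shapes to differ.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following hold for all small $\eps$.
\begin{enumerate}
\item[(a)] If $\nabla H(\bx)\ne0$, then all admissible varicosities satisfy
\[
\osc_{B_0}v\ge\exp\big(-C\eps^{-1/(m-1)}\log(1/\eps)\big).
\]
\item[(b)] There are admissible varicosities with $C^\infty$ boundaries such that
\[
\osc_{E_\delta}v\le\exp\big(-c\,\eps^{-1/(m-1)}\log(1/\eps)\big).
\]
\end{enumerate}
\end{theorem}

Call a family of varicosities \emph{flat to all orders} if $\osc_{E_\delta}v=O(\eps^K)$ for every $K$. The next result gives the surface area that this requires. Define $r_n$ by $|V_n|=\frac43\pi r_n^3$, and define the relative excess area
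\[
\operatorname{exc}(V_n):=\frac{|\partial V_n|}{4\pi r_n^2}-1 .
\]

\begin{theorem}\label{thm:area}
Every admissible family that is flat to all orders satisfies
\[
\liminf_{\eps\to0}\frac{\operatorname{exc}(V_n)}{r_n^2}\ge\frac{|\nabla_nH(\bx)|}{2\theta},\qquad n=1,\dots,N.
\]
There is such a family for which every $Y_n$ converges to the identity in $C^\infty$ and every one of these ratios converges to its lower bound.
\end{theorem}

Our last result concerns exact constancy. It involves varicosities of the form
\begin{equation}\label{graph}
V_n=\{a_n+r\omega:\ \omega\in\Sph,\ 0\le r<\eps(1+\eta_n(\omega))\}.
\end{equation}

\begin{theorem}\label{thm:exact}
In each of the following cases, for all small $\eps$ there are varicosities \eqref{graph} with $\|\eta_n\|_{C^m}=O(\eps)$ such that $v\equiv\eps\theta$ in the entire extracellular space.
\begin{enumerate}
\item[(a)] The point $\bx$ is a nondegenerate critical point of $H$. In this case $a_n=x_n+O(\eps)$.
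\item[(b)] The neurons fire synchronously, and $U$ and $N$ are arbitrary. In this case the centers $a_n$ are not prescribed, but they stay bounded away from each other and from $\partial U$.
\end{enumerate}
In contrast, if $U$ is a ball and $N\ge2$ neurons fire independently, then $H$ has no critical point, so Theorem~\ref{thm:main}(a) applies to every choice of positions.
\end{theorem}

\section{Problem setup}\label{sec:setup}

Let $E:=U\setminus\overline{\cup_nV_n}$, and let $\nu$ be the unit normal pointing out of $E$. The firing process $J(t)$ has state space $\cJ\subseteq\{0,1\}^N$, generator $Q$, and invariant distribution $\rho$. The concentration solves $\partial_tc=\Delta c$ in $E$ with $\partial_\nu c=0$ on $\partial U$. On $\partial V_n$ it satisfies $c=0$ when $J_n(t)=0$ and $\partial_\nu c=1$ when $J_n(t)=1$.

Let $\cH=\R^{\cJ}$, with inner product $\langle\phi,\phi'\rangle=\sum_{\bj}\rho_\bj\phi_\bj\phi'_\bj$ and mean $\overline\phi=\langle\phi,1\rangle$. By reversibility, $-Q$ is self-adjoint and nonnegative on $\cH$. Its kernel consists of the constants. We regard the coordinate $j_n$ of $\bj\in\cJ$ as an element of $\cH$, so that $\overline{j_n}=p$, and we multiply elements of $\cH$ componentwise.

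Write $\lim_{t\to\infty}\mathbb E[c(x,t)1_{J(t)=\bj}]=\rho_\bj w_\bj(x)$. By \cite[Theorem 6]{L18} (see \cite[section 3.1]{LS}) and reversibility, $w:E\to\cH$ satisfies
\begin{align}
\Delta w+Qw=0\ \text{ in }E,\qquad \partial_\nu w&=0\ \text{ on }\partial U,\label{pde}\\
(1-j_n)w+j_n(\partial_\nu w-1)&=0\ \text{ on }\partial V_n.\label{bc}
\end{align}
The mean concentration is $v=\overline w$, and all of our results are statements about this boundary value problem. Solutions are unique. Indeed, the difference $w$ of two solutions satisfies $\int_E(|\nabla w|^2-\langle w,Qw\rangle)=0$. It is therefore independent of $x$ and $\bj$, and it vanishes by the Dirichlet condition.

Let $G$ be the symmetric Neumann Green's function of $U$, with $\Delta G(\cdot,\xi)=|U|^{-1}-\delta_\xi$. For $\lambda>0$, let $\GH(x,\xi;\lambda)$ be the Neumann Green's function of $\lambda-\Delta$, and let
\[
\RH(x,\xi;\lambda):=\GH(x,\xi;\lambda)-\frac{e^{-\sqrt\lambda|x-\xi|}}{4\pi|x-\xi|}.
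\]
Let $\cG(x,\xi)$ be the operator on $\cH$ that acts as $G(x,\xi)$ on constants and as $\GH(x,\xi;\lambda)$ on the $\lambda$-eigenspace of $-Q$. With $\Gamma:=\sqrt{-Q}$, put
\[
\cK_{ni}:=\cG\quad(i\ne n),\qquad \cK_{nn}(x,\xi):=\cG(x,\xi)-\frac{e^{-\Gamma|x-\xi|}}{4\pi|x-\xi|}.
\]
For a configuration $\ba=(a_1,\dots,a_N)$ of distinct points of $U$, the kernel $\cK_{ni}$ is smooth near $(a_n,a_i)$. Define
\begin{equation}\label{Hdef}
s_n:=\frac{j_n-p}{q},\quad F_n(x):=-\Gamma s_n+4\pi\sum_i\cK_{ni}(x,a_i)s_i,\quad h_n(\ba):=\langle s_n,F_n(a_n)\rangle .
\end{equation}
Both $s_n$ and $F_n(x)$ have mean zero. This fact and the symmetry of the Green's functions give
\begin{equation}\label{ident}
\overline{j_nF_n}=-\overline{(1-j_n)F_n}=q\langle s_n,F_n\rangle,\qquad \nabla_nH(\ba)=2\langle s_n,\nabla F_n(a_n)\rangle .
\end{equation}

\section{Asymptotic analysis of the multipole moments}\label{sec:asym}

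Let $d\omega$ be the uniform probability measure on $\Sph$, let $\|\cdot\|_2$ be the norm of $L^2(d\omega)$, and let $\Pi_l$ be the projection onto spherical harmonics of degree $l$. We fix the H\"older exponent $\gamma=1/4$. All estimates are uniform for $\ba$ in a compact set of configurations, and the implied constants do not depend on the degrees $k$ and $l$.

\subsection{Boundary integral formulation}

Let $d\ge1$ be an integer. For a $C^{d,\gamma}$ embedding $Y:\Sph\to\R^3$ and $\kappa\in\R$, define the single layer potential
\[
S_\kappa[Y]\sigma(y):=\int\frac{e^{-\kappa|y-Y(\omega)|}}{|y-Y(\omega)|}\sigma(\omega)\,d\omega .
\]
Let $\cS_\kappa[Y]\sigma$ be its trace and $\cN_\kappa[Y]\sigma$ its normal derivative $\partial_\nu$ from the exterior, both pulled back to $\Sph$. We use two known facts. First, the bounded operators
\[
\cS_\kappa[Y]:C^{d-1,\gamma}\to C^{d,\gamma},\qquad \cN_\kappa[Y]:C^{d-1,\gamma}\to C^{d-1,\gamma}
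\]
depend real analytically on $(\kappa,Y)\in\R\times C^{d,\gamma}$ \cite{DL,LR}. Second, both are isomorphisms when $\kappa=0$ \cite{DLM}. For the unit sphere and $\kappa=0$ we write $\cS$ and $\cN$. They multiply harmonics of degree $l$ by $1/(2l+1)$ and $(l+1)/(2l+1)$, respectively.

Given centers $\ba$ and embeddings $Y=(Y_n)$, we look for $w$ in the form
\begin{equation}\label{ansatz}
w(x)=\eps\tau+4\pi\eps^2\sum_n\int\cG(x,a_n+\eps Y_n(\omega))\sigma_n(\omega)\,d\omega,
\end{equation}
where $\tau\in\R$ and $\sigma_n\in C^{d-1,\gamma}(\Sph;\cH)$. Near the $n$-th hole this reads
\begin{equation}\label{inner}
\frac{w(a_n+\eps y)}{\eps}=\tau+S_{\eps\Gamma}[Y_n]\sigma_n(y)+4\pi\eps\sum_i\int\cK_{ni}(a_n+\eps y,a_i+\eps Y_i)\sigma_i\,d\omega .
\end{equation}
As in \cite{LS}, let $f_n$ and $g_n$ be the decaying harmonic functions outside $Y_n(\Sph)$ with boundary data $f_n=1$ and $\partial_\nu g_n=1$. Let $\sigma_n^f$ and $\sigma_n^g$ be their single layer densities. Then $C_n:=\int\sigma_n^f\,d\omega$ is the capacitance of the magnified hole, and $D_n:=\int\sigma_n^g\,d\omega$ is its area divided by $4\pi$.

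\begin{lemma}\label{lem:smooth}
For $(\ba,Y)$ near any compact set, $|\eps|$ small, and any $\tau$, the boundary conditions \eqref{bc} determine unique densities $\sigma_n$ in \eqref{inner}. They depend smoothly on $(\eps,\ba,Y,\tau)$. At $\eps=0$,
\begin{equation}\label{order01}
\sigma_n=j_n\sigma_n^g-\tau(1-j_n)\sigma_n^f,\qquad \partial_\eps\sigma_n=-(1-j_n)\Xi_n\sigma_n^f,
\end{equation}
where $\Xi_n:=-\Gamma\int\sigma_n\,d\omega+4\pi\sum_i\cK_{ni}(a_n,a_i)\int\sigma_i\,d\omega$.
\end{lemma}

\begin{proof}
The boundary conditions form a linear system for the densities. Its $(n,\bj)$ component is an equation in $C^{d,\gamma}$ if $j_n=0$ and in $C^{d-1,\gamma}$ if $j_n=1$. By \eqref{inner} and the first fact above, the operator of this system is smooth in $(\eps,\ba,Y)$. At $\eps=0$ it is diagonal with entries $\cS_0[Y_n]$ and $\cN_0[Y_n]$, so it is invertible. This proves everything except the second formula.

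With the densities held fixed, the $\eps$-derivative of the right side of \eqref{inner} at $\eps=0$ is $\Xi_n$. Since $\Xi_n$ does not depend on $y$, it enters only the Dirichlet conditions, and the second formula follows.
\end{proof}

Put $\mu_n:=\overline{\sigma_n}$. The function \eqref{ansatz} satisfies \eqref{pde} exactly when
\begin{equation}\label{neutral}
\sum_n\int\mu_n\,d\omega=0 .
\end{equation}
The left side is affine in $\tau$, and it equals $\sum_n(pD_n-q\tau C_n)$ at $\eps=0$. Hence \eqref{neutral} determines a smooth function $\tau(\eps,\ba,Y)>0$. With this choice, \eqref{ansatz} is the solution of \eqref{pde}--\eqref{bc}, and
\begin{equation}\label{vrep}
v(x)=\eps\tau+4\pi\eps^2\sum_n\int G(x,a_n+\eps Y_n)\mu_n\,d\omega .
\end{equation}

\subsection{Moments and spatial variation}

With $P_l$ the Legendre polynomial, define the multipole moments and the dipole vector by
\[
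T_{n,l}(\omega'):=(2l+1)\int|Y_n|^lP_l\Big(\omega'\cdot\frac{Y_n}{|Y_n|}\Big)\mu_n\,d\omega,\qquad b_n:=\int Y_n\mu_n\,d\omega .
\]
Thus $T_{n,l}$ is a spherical harmonic of degree $l$. In particular, $T_{n,0}=\int\mu_n\,d\omega$ and $T_{n,1}=3b_n\cdot\omega'$.

\begin{lemma}\label{lem:osc}
Suppose that \eqref{neutral} holds, that $\ba=\bx+O(\eps)$, and that $Y_n$ and $\mu_n$ are uniformly bounded. There is $c_*>0$ such that the following hold for small $\eps$.
\begin{enumerate}
\item[(i)] For all $n$ and $l$, $\ \eps^{l+2}\|T_{n,l}\|_2\lesssim\min\{\osc_{E_\delta}v,\ (\osc_{B_0}v)^{c_*}\}$.
\item[(ii)] If $T_{n,l}=0$ for all $n$ and all $l\le k$, then $\osc_{E_\delta}v\le\eps^{k/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be $v$ minus its value at the center of $B_0$. By \eqref{neutral} and \eqref{vrep}, on the annulus $\{\delta\le|x-x_n|\le5\delta\}$ the function $u(a_n+r\omega')$ equals
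\[
\sum_{l\ge0}\frac{\eps^{l+2}\,T_{n,l}(\omega')}{(2l+1)r^{l+1}}
\]
plus a function that is harmonic in $B(x_n,6\delta)$. Let $u_l(r):=\Pi_l[u(a_n+r\,\cdot)]$. The harmonic part contributes a multiple of $r^l$ to $u_l(r)$, so
\[
u_l(2\delta)-2^{-l}u_l(4\delta)=\frac{(1-2^{-2l-1})\,\eps^{l+2}}{(2l+1)(2\delta)^{l+1}}\,T_{n,l}.
\]
Since $2\delta<1/3$, it follows that $\eps^{l+2}\|T_{n,l}\|_2$ is at most four times the supremum of $|u|$ on the annulus. That supremum is at most $\osc_{E_\delta}v$. Further, $u$ is harmonic and uniformly bounded on the connected set $U\setminus\cup_n\overline B(x_n,\delta/2)$. The three spheres inequality along a fixed chain of balls \cite{ARRV} therefore bounds the same supremum by $C(\sup_{B_0}|u|)^{c_*}$. This proves (i).

For (ii), let $x,x'\in E_\delta$. The function $\xi\mapsto G(x,\xi)-G(x',\xi)$ is harmonic and uniformly bounded in $B(a_n,\delta/2)$. Its Taylor polynomial of degree $k$ at $a_n$ is harmonic, so it integrates to zero against $\mu_n$. The remainder is at most $(C\eps)^{k+1}$ on $\partial V_n$. By \eqref{vrep}, $|v(x)-v(x')|\lesssim\eps^2(C\eps)^{k+1}$, which gives (ii).
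\end{proof}

\subsection{Nearly spherical varicosities}\label{sec:near}

In this subsection and the next, we take
\[
Y_n(\omega)=(1+\eta_n(\omega))\omega,\qquad \tau=\theta .
\]
We use the densities of Lemma~\ref{lem:smooth} without imposing \eqref{neutral}. Write $\|\eta_n\|$ for the $C^{1,\gamma}$ norm, $\|\eta\|:=\max_n\|\eta_n\|$, and $\eta_n^\perp:=\eta_n-\Pi_0\eta_n$. We assume that $\eps$ and $\|\eta\|$ are small.

The area element of the magnified hole is $4\pi A_n\,d\omega$, where
\begin{equation}\label{areael}
A_n=(1+\eta_n)\sqrt{(1+\eta_n)^2+|\nabla\eta_n|^2}=(1+\eta_n)^2+\tfrac12|\nabla\eta_n|^2+O(|\nabla\eta_n|^4).
\end{equation}
Also $r_n/\eps=1+\Pi_0\eta_n+O(\|\eta_n^\perp\|_2^2)$, and hence
\begin{equation}\label{exc}
\operatorname{exc}(V_n)=\big(\tfrac12+O(\|\eta\|)\big)\|\nabla\eta_n\|_2^2+O(\|\eta_n^\perp\|_2^2).
\end{equation}
Put $\tilde f_n:=f_n-1/|y|$ and $\tilde g_n:=g_n-1/|y|$. The flux of $1/|y|$ through a surface element is its solid angle. The boundary data of these functions are therefore
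\begin{equation}\label{tilde}
\tilde f_n=\frac{\eta_n}{1+\eta_n},\qquad \partial_\nu\tilde g_n=1-\frac1{A_n}.
\end{equation}
Finally, let $L:=p(2\cN^{-1}-\cS^{-1})$. It multiplies harmonics of degree $l$ by
\begin{equation}\label{mult}
-p\,\frac{(2l+1)(l-1)}{l+1}.
\end{equation}
This factor equals $p$ for $l=0$, vanishes for $l=1$, and has size comparable to $l$ for $l\ge2$.

\begin{lemma}\label{lem:mom}
In $C^{0,\gamma}$,
\begin{equation}\label{mu}
\mu_n=L\eta_n+\eps qh_n(\ba)+O\big(\|\eta_n\|^2+\eps(\eps+\|\eta\|)\big).
\end{equation}
If $k\|\eta_n\|_\infty\le1$, then
\begin{equation}\label{mom}
\Big\|\sum_{l\le k}T_{n,l}-\Pi_{\le k}L\eta_n-\eps qh_n(\ba)\Big\|_2
\lesssim\|\eta_n\|^2+\eps(\eps+\|\eta\|)+k\|\eta_n\|_\infty(\eps+\|\eta_n\|_{H^1}).
\end{equation}
\end{lemma}

\begin{proof}
At $\eps=0$, $\mu_n$ is the density of $p(g_n-f_n)=p(\tilde g_n-\tilde f_n)$. By \eqref{tilde}, it equals
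\[
p\,\cN_0[Y_n]^{-1}\Big(1-\frac1{A_n}\Big)-p\,\cS_0[Y_n]^{-1}\frac{\eta_n}{1+\eta_n}=L\eta_n+O(\|\eta_n\|^2).
\]
At $\eps=0$ and $\eta=0$, we have $\sigma_n^f=\sigma_n^g=1$, so $\sigma_n=s_n$ and $\Xi_n=F_n(a_n)$. By \eqref{ident} and \eqref{order01}, $\partial_\eps\mu_n=qh_n$ there. Taylor's theorem gives \eqref{mu}.

Next, $T_{n,l}=\Pi_l((1+\eta_n)^l\mu_n)$. We expand the power and use $\binom li\le k^i/i!$ and the orthogonality of the $\Pi_l$ to obtain
\[
\Big\|\sum_{l\le k}T_{n,l}-\Pi_{\le k}\mu_n\Big\|_2\le\sum_{i\ge1}\frac{k^i}{i!}\|\eta_n^i\mu_n\|_2\le2k\|\eta_n\|_\infty\|\mu_n\|_2 .
\]
Combining this with \eqref{mu} gives \eqref{mom}.
\end{proof}

\subsection{The dipole}

Since \eqref{mult} vanishes at $l=1$, we must expand the dipole to second order. We need an error term that remains negligible when $\eta_n$ oscillates rapidly.

\begin{lemma}\label{lem:dip}
We have
\[
b_n=\frac34\Big(q\eps^2\nabla_nH(\ba)+p\int\omega\,|\nabla\eta_n|^2\,d\omega\Big)+O(\mathrm{err}_n),
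\]
where
\[
\mathrm{err}_n:=\|\Pi_1\eta_n\|_2+\|\eta_n^\perp\|_2\|\nabla\eta_n\|_2+(\eps+\|\eta\|)\big(\eps^2+\|\nabla\eta_n\|_2^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the case $\eps=0$.} We drop the index $n$. Let $\Phi(\eta):=\int Y\sigma^f d\omega$ and $\Psi(\eta):=\int Y\sigma^g d\omega$, so that $b=p(\Psi-\Phi)$. These are the dipole vectors of $\tilde f$ and $\tilde g$ at infinity.

Let $u=\text{const}/|y|+\mathbf d\cdot y/|y|^3+\cdots$ be harmonic outside the hole. Let $Z=y(1+c'|y|^{-3})$ for a constant $c'$. Green's identity between the hole and a large sphere gives
\begin{equation}\label{green}
\mathbf d=\int(Z\,\partial_\nu u-u\,\partial_\nu Z)\,A\,d\omega,
\end{equation}
where the integrand is evaluated at $Y(\omega)$. Assume for now that $\Pi_0\eta=0$, so that $\|\eta\|_{H^1}\lesssim\|\nabla\eta\|_2$. Put
\[
\mathcal R:=\|\eta\|_2\|\nabla\eta\|_2+\|\eta\|\,\|\nabla\eta\|_2^2 .
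\]
The exterior domains are uniformly bi-Lipschitz to the exterior of the ball, so the trace and energy estimates below are uniform.

Take $u=\tilde g$ and $c'=1/2$. On the boundary, $Z=\frac32\omega+O(\eta^2)$ and $|\partial_\nu Z|\lesssim|\eta|+|\nabla\eta|$. By \eqref{tilde}, $A\,\partial_\nu\tilde g=A-1$. The energy estimate for the Neumann problem gives
\[
\|\tilde g\circ Y\|_2\lesssim\|A-1\|_2\lesssim\|\eta\|_2+\|\eta\|\,\|\nabla\eta\|_2 .
\]
The second term in \eqref{green} is thus $O(\mathcal R)$. Using \eqref{areael} in the first term, we find
\begin{equation}\label{Psi}
\Psi=3\int\omega\eta\,d\omega+\frac34\int\omega|\nabla\eta|^2\,d\omega+O(\mathcal R).
\end{equation}

Now take $u=\tilde f$ and $c'=-1$. Both $Z\circ Y$ and $\tilde f\circ Y$ have $L^2$ norm $O(\|\eta\|_2)$ and $H^1$ norm $O(\|\nabla\eta\|_2)$. By the energy estimate for the Dirichlet problem and interpolation, the first term in \eqref{green} is at most
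\[
C\|Z\circ Y\|_{H^{1/2}}\|\tilde f\circ Y\|_{H^{1/2}}\lesssim\|\eta\|_2\|\nabla\eta\|_2 .
\]
In the second term, $-A\,\partial_\nu Z=3\omega+O(|\eta|+|\nabla\eta|)$. Hence
\begin{equation}\label{Phi}
\Phi=3\int\omega\eta\,d\omega+O(\mathcal R).
\end{equation}

For general $\eta$, let $r=1+\Pi_0\eta$. Scaling gives $\Phi(\eta)=r^2\Phi(\eta^\perp/r)$ and $\Psi(\eta)=r^3\Psi(\eta^\perp/r)$. Thus \eqref{Psi} and \eqref{Phi} yield
\begin{equation}\label{b0}
b_n\big|_{\eps=0}=\frac{3p}4\int\omega|\nabla\eta_n|^2\,d\omega+O(\mathrm{err}_n).
\end{equation}
By \eqref{order01}, they also yield
\begin{equation}\label{b1}
\partial_\eps b_n\big|_{\eps=0}=-\overline{(1-j_n)\Xi_n}\;\Phi(\eta_n)=O\big(\|\Pi_1\eta_n\|_2+\|\nabla\eta_n\|_2^2\big).
\end{equation}

\emph{Step 2: the case $\eta=0$.} Here $\sigma_i=s_i+O(\eps)$. Up to a constant, the last term of \eqref{inner} is therefore $\eps^2y\cdot\nabla F_n(a_n)+O(\eps^3)$, in $C^1$ on bounded sets. The single layer operators of the sphere commute with $\Pi_1$, so we may project \eqref{bc} onto degree one. The decaying harmonic function that cancels the Dirichlet data of $e\cdot y$ on the unit sphere is $-e\cdot y/|y|^3$. The one that cancels its Neumann data is $e\cdot y/(2|y|^3)$. Hence
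\[
\int\omega\,\sigma_n\,d\omega=\eps^2\big(\tfrac32j_n-1\big)\nabla F_n(a_n)+O(\eps^3).
\]
Taking the mean and using \eqref{ident}, we obtain $b_n=\frac34q\eps^2\nabla_nH(\ba)+O(\eps^3)$.

\emph{Step 3: the general case.} Since $b_n$ is smooth in $(\eps,\ba,\eta)$, Taylor's theorem in $\eps$ and Step 2 give
\[
b_n=b_n\big|_{\eps=0}+\eps\,\partial_\eps b_n\big|_{\eps=0}+\eps^2\Big(\tfrac34q\nabla_nH(\ba)+O(\eps+\|\eta\|)\Big).
\]
Inserting \eqref{b0} and \eqref{b1} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The closure of the admissible class in $C^{2,\gamma}$ is a compact set of embeddings, so Lemma~\ref{lem:smooth} applies uniformly to admissible varicosities.

\subsection{Congruent varicosities}

\begin{proof}[Proof of Proposition~\ref{prop:cong}]
We have $C_n=C_1$ and $D_n=D_1$ for all $n$, and these numbers are bounded below by compactness. Let $\tau(\eps)$ be determined by \eqref{neutral}. At $\eps=0$ we have $\tau=\theta D_1/C_1$, so $\int\sigma_n\,d\omega=D_1s_n$ and $\Xi_n=D_1F_n(x_n)$. By \eqref{ident} and \eqref{order01},
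\[
T_{n,0}=\eps\,qC_1\big(D_1h_n(\bx)-\tau'(0)\big)+O(\eps^2).
\]
These numbers sum to zero, so $\tau'(0)=D_1H(\bx)/N$. If the $h_n(\bx)$ are not all equal, then $\max_n|T_{n,0}|\gtrsim\eps$. Lemma~\ref{lem:osc}(i) with $l=0$ gives the result.
\end{proof}

Together with \eqref{vrep}, this calculation also proves \eqref{LSexp}, with $\theta^{(1)}=\theta D_1/C_1$ and $\theta^{(2)}=D_1H/N$.

\subsection{Arbitrary admissible varicosities}

The next lemma says that a very flat mean forces the varicosities to be wrinkled spheres.

\begin{lemma}\label{lem:struct}
Let $\eps\to0$ along a sequence. Suppose admissible varicosities satisfy $\osc_{B_0}v\le\eps^K$, where $K=K(\eps)\to\infty$. After passing to a subsequence and multiplying $\eps$ by a factor with a finite positive limit, the varicosities have the form \eqref{graph} with $\eta_n\to0$ in $C^2$. Moreover, with $t_n:=\eps+\|\nabla\eta_n\|_2$,
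\begin{align}
\|\eta_n^\perp\|_2&=o(t_n),\label{s1}\\
\|\nabla\eta_n\|_2&\le CK^{1-m}+o(t_n),\label{s2}\\
\eps^2|\nabla_nH(\bx)|/\theta&\le\|\nabla\eta_n\|_2^2+o(t_n^2).\label{s3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the limiting shapes are equal balls.} Pass to a subsequence along which each $Y_n$ converges in $C^{2,\gamma}$. Then $\tau\to\tau_0>0$, and $\mu_n$ converges to the density of $pg_n-q\tau_0f_n$ for the limiting shape. By Lemma~\ref{lem:osc}(i), every moment of this density vanishes. Hence $pg_n=q\tau_0f_n$ near infinity. The exterior of the limiting shape is connected, so this identity holds throughout it. In particular, $\partial_\nu f_n=\theta/\tau_0$ on the boundary.

Reichel's theorem \cite{Rei} states that a bounded $C^{2,\gamma}$ domain in $\R^3$ with connected exterior is a ball if its equilibrium potential has constant normal derivative. Each limiting shape is therefore a ball, and its radius is $\tau_0/\theta$.

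\emph{Step 2: normalization.} Let $\eps':=\eps\tau/\theta$, and let $a_n=x_n+O(\eps)$ be the barycenter of $V_n$. The boundary of $(V_n-a_n)/\eps'$ has a parametrization that is bounded in $C^m$ and converges in $C^2$ to a diffeomorphism of $\Sph$. Composing it with the inverse of its radial projection writes $V_n$ in the form \eqref{graph}, with $\eps'$ in place of $\eps$. The functions $\eta_n$ are bounded in $C^m$ and tend to zero in $C^2$.

In these variables, $w$ has the form \eqref{ansatz} with $\tau=\theta$, and \eqref{neutral} holds. By the uniqueness in Lemma~\ref{lem:smooth}, its densities are those of section~\ref{sec:near}. We now drop the prime, after which $\osc_{B_0}v\le\eps^{K/2}$. Let $k_*:=\lfloor c_*K/4\rfloor$. Lemma~\ref{lem:osc}(i) gives, eventually,
\begin{equation}\label{tiny}
\sum_{l\le k_*}\|T_{n,l}\|_2\le\eps^3 .
\end{equation}
The barycenter condition is $\int\omega(1+\eta_n)^4d\omega=0$. Expanding it about $1+\Pi_0\eta_n$ gives
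\begin{equation}\label{bary}
\|\Pi_1\eta_n\|_2\lesssim\|\eta_n^\perp\|_2^2 .
\end{equation}

\emph{Step 3: the deviation from a sphere has high degree.} Fix $n$, and let $t:=\eps+\|\eta_n\|_{H^1}\to0$. On a compact surface, the Gagliardo--Nirenberg inequality gives $\|u\|_{C^s}\lesssim\|u\|_{H^1}^{1-s/3}\|u\|_{C^3}^{s/3}$ for $s=1/2$ and $s=5/4$. Hence
\[
\|\eta_n\|_\infty\lesssim t^{5/6},\qquad\|\eta_n\|\lesssim t^{7/12}.
\]
Let $k:=\min\{k_*,\lfloor t^{-2/3}\rfloor\}$, so that $k\to\infty$ and $k\|\eta_n\|_\infty\lesssim t^{1/6}$. The right side of \eqref{mom} is then $O(t^{7/6})+o(\eps)=o(t)$. By \eqref{tiny} and \eqref{mult},
\[
|\Pi_0\eta_n|\le C\eps+o(t),\qquad\Big\|\sum_{2\le l\le k}\Pi_l\eta_n\Big\|_{H^1}=o(t).
\]
The first estimate shows that $t$ is comparable to $t_n$. The second estimate and \eqref{bary} show that $\|\Pi_{\le k}\eta_n^\perp\|_{H^1}=o(t)$. For the remaining degrees, we have
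\[
\|\Pi_{>k}\eta_n\|_2\lesssim t/k,\qquad\|\Pi_{>k}\eta_n\|_{H^1}\lesssim k^{1-m}\|\eta_n\|_{H^m}\lesssim K^{1-m}+t^{4/3}.
\]
This proves \eqref{s1} and \eqref{s2}.

\emph{Step 4: the dipole balance.} By \eqref{s1} and \eqref{bary}, $\mathrm{err}_n=o(t_n^2)$. By \eqref{tiny}, $b_n=O(\eps^3)$. Lemma~\ref{lem:dip} now gives
\[
q\eps^2\nabla_nH(\bx)+p\int\omega|\nabla\eta_n|^2\,d\omega=o(t_n^2),
\]
and \eqref{s3} follows because $|\omega|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If the bound fails, then Lemma~\ref{lem:struct} applies to a sequence with $K\eps^{1/(m-1)}\to\infty$. Then $K^{1-m}=o(\eps)$, and \eqref{s2} gives $\|\nabla\eta_n\|_2=o(\eps)$. By \eqref{s3}, $\nabla_nH(\bx)=0$ for every $n$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:area}]
Apply Lemma~\ref{lem:struct} to a sequence that realizes the lower limit. By \eqref{exc} and \eqref{s1},
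\[
\operatorname{exc}(V_n)=\big(\tfrac12+o(1)\big)\|\nabla\eta_n\|_2^2+o(\eps^2).
\]
Since $r_n/\eps\to1$ in the normalization of the lemma, the bound follows from \eqref{s3}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Wrinkled spheres}

In this subsection we take $\ba=\bx$ and put $z_n^*:=-\nabla_nH(\bx)/\theta$.

\begin{proposition}\label{prop:wr}
Fix $\alpha\in(0,1/4]$. There are $k_0,c_0>0$ with the following property. For every integer $k$ with $k_0\le k\le c_0\eps^{-1/2}$, there are $\eta_n\in C^\infty(\Sph)$ such that the varicosities \eqref{graph} satisfy $\osc_{E_\delta}v\le\eps^{k/2}$, and
\[
\|\eta_n\|_{C^s}\le C_s\eps k^{s-1}\ \ (s\ge1),\qquad\|\eta_n^\perp\|_2\le\frac{C\eps}k,\qquad\|\nabla\eta_n\|_2^2\le\eps^2\Big(\frac{|z_n^*|}{1-\alpha}+\frac Ck\Big).
\]
The constants may depend on $\alpha$.
\end{proposition}

\begin{proof}
\emph{Step 1: the wrinkles.} Fix a nonzero $\chi\in C_c^\infty(1-\alpha,1)$. For a unit vector $e$, let $\varphi$ be the azimuthal angle about $e$, and put
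\[
\psi^e(\omega):=c_k\,\chi(\omega\cdot e)\cos((k+1)\varphi).
\]
We choose $c_k>0$ so that $\int(\omega\cdot e)|\nabla\psi^e|^2d\omega=1$. Then $c_k$ is comparable to $1/k$, and $\|\psi^e\|_{C^s}\le C_sk^{s-1}$ for $s\ge0$. Harmonics of degree at most $k$ have azimuthal frequency at most $k$, and $\psi^e$ is invariant under rotation by $2\pi/(k+1)$ about $e$. Hence
\[
\Pi_{\le k}\psi^e=0,\qquad\int\omega|\nabla\psi^e|^2d\omega=e,\qquad\|\nabla\psi^e\|_2^2\le\frac1{1-\alpha}.
\]
For each $n$, choose an orthonormal basis $e_1,e_2,e_3$ such that $z_n^*$ is a multiple of $e_3$. For $z\in\R^3$, let
\[
\psi_n[z]:=\sum_{e\in\{\pm e_1,\pm e_2,\pm e_3\}}\sqrt{\max\{z\cdot e,0\}}\;\psi^e .
\]
This depends continuously on $z$. Since $\alpha\le1/4$, the six terms have disjoint supports, and so
\begin{equation}\label{psiz}
\int\omega|\nabla\psi_n[z]|^2d\omega=z,\qquad\|\nabla\psi_n[z]\|_2^2\le\frac1{1-\alpha}\sum_{i=1}^3|z\cdot e_i| .
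\end{equation}

\emph{Step 2: the ansatz.} Let
\[
\eta_n=-\eps h_n(\bx)/\theta+\eps\psi_n[z_n]+\zeta_n,
\]
where $(z_n,\zeta_n)_{n=1}^N$ ranges over the set defined by
\begin{equation}\label{set}
|z_n-z_n^*|\le1,\qquad\zeta_n=\Pi_{\le k}\zeta_n,\qquad\Pi_1\zeta_n=0,\qquad\|\zeta_n\|_{H^1}\le\eps/k .
\end{equation}
This set is finite-dimensional, compact, and convex. The standard bound $\|\Pi_l\zeta\|_{C^s}\le C_s(1+l)^{s+1/2}\|\Pi_l\zeta\|_2$ and the Cauchy--Schwarz inequality give $\|\zeta_n\|_{C^s}\le C_sk^s\|\zeta_n\|_{H^1}$ for $s\ge1$. The first two bounds of the proposition therefore hold on the whole set \eqref{set}, as do
\[
\|\eta_n\|_\infty+\|\eta_n\|_{H^1}\lesssim\eps,\qquad\|\eta\|\lesssim\eps k^{1/4}.
\]
Since $\eps\le c_0^2/k^2$, Lemmas~\ref{lem:mom} and \ref{lem:dip} apply when $c_0$ is small. The constant term in the ansatz cancels $\eps qh_n$ in \eqref{mom}. Using \eqref{psiz}, we obtain
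\begin{equation}\label{reduced}
\Big\|\sum_{l\le k,\ l\ne1}T_{n,l}-L\zeta_n\Big\|_2\lesssim k\eps^2,\qquad b_n=\frac{3p}4\eps^2\big(z_n-z_n^*+O(1/k)\big).
\end{equation}

\emph{Step 3: the fixed point.} Consider the continuous map
\[
z_n\mapsto z_n-\frac{4b_n}{3p\eps^2},\qquad\zeta_n\mapsto\zeta_n-L^{-1}\sum_{l\le k,\ l\ne1}T_{n,l}.
\]
By \eqref{mult}, $L^{-1}$ is bounded from $L^2$ to $H^1$ on the kernel of $\Pi_1$. By \eqref{reduced}, the image of \eqref{set} satisfies
\[
|z_n-z_n^*|\le C/k,\qquad\|\zeta_n\|_{H^1}\le Ck\eps^2\le Cc_0^2\,\eps/k .
\]
For $k_0$ large and $c_0$ small, the map thus sends \eqref{set} into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, $T_{n,l}=0$ for all $l\le k$. In particular, \eqref{neutral} holds, so \eqref{ansatz} solves \eqref{pde}--\eqref{bc}. Lemma~\ref{lem:osc}(ii) bounds the oscillation. The last bound of the proposition follows from \eqref{psiz} and $|z_n-z_n^*|\le C/k$.
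\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\alpha=1/4$ and $k=\lfloor c_1\eps^{-1/(m-1)}\rfloor$ with $0<c_1\le c_0$. This is allowed because $m\ge3$. Then $\|\eta_n\|_{C^m}\le C_mc_1^{m-1}$, so the varicosities are admissible if $c_1$ is small. The estimate $\osc_{E_\delta}v\le\eps^{k/2}$ is the required bound.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:area}]
Take $k=\lceil\log(1/\eps)\rceil$. The resulting family is flat to all orders, and $\eta_n\to0$ in $C^\infty$. By \eqref{exc},
\[
\limsup_{\eps\to0}\frac{\operatorname{exc}(V_n)}{r_n^2}\le\frac{|\nabla_nH(\bx)|}{2\theta(1-\alpha)}.
\]
A diagonal choice in which $\alpha\to0$ slowly enough as $\eps\to0$ gives the required family.
\end{proof}

\subsection{Exactly constant mean}\label{sec:exact}

We now let $\ba$ vary in a compact set of configurations and use Lemma~\ref{lem:smooth} with $d=m$. Write $L=-p\cS^{-1}(I-2\cS\cN^{-1})$. Since $\cS\cN^{-1}$ is compact on $C^{m,\gamma}$, the operator $L:C^{m,\gamma}\to C^{m-1,\gamma}$ is Fredholm of index zero. By \eqref{mult}, it is an isomorphism between the kernels of $\Pi_1$ in these two spaces. The implicit function theorem and \eqref{mu} therefore give a smooth family
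\[
\eta_n(\eps,\ba)=-\eps h_n(\ba)/\theta+O(\eps^2)\quad\text{in }C^{m,\gamma},\qquad\Pi_1\eta_n=0,
\]
for which $(I-\Pi_1)\mu_n=0$ for every $n$. In other words, $\mu_n=\beta_n\cdot\omega$ for some smooth $\beta_n(\eps,\ba)\in\R^3$.

For this family, \eqref{neutral} holds and $b_n=\beta_n/3+O(\eps|\beta_n|)$. Lemma~\ref{lem:dip} gives
\begin{equation}\label{beta}
\beta_n=\tfrac94q\,\eps^2\nabla_nH(\ba)+O(\eps^3).
\end{equation}
By \eqref{vrep}, we have $v\equiv\eps\theta$ whenever $\beta=(\beta_n)$ vanishes.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
By \eqref{beta}, $\beta/\eps^2$ extends smoothly to $\eps=0$, where it equals $\frac94q\nabla H$. Since the Hessian of $H$ at $\bx$ is invertible, the implicit function theorem gives a zero $\ba=\bx+O(\eps)$.
\end{proof}

\subsection{Synchronous firing}

Suppose that $\cJ$ consists of the all-quiescent state $0$ and the all-firing state $1$. Let $\lambda$ be the sum of the two switching rates. Then \eqref{Hdef} becomes
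\begin{equation}\label{hsync}
h_n(\ba)=\theta\Big(4\pi\RH(a_n,a_n;\lambda)+4\pi\sum_{i\ne n}\GH(a_n,a_i;\lambda)-\sqrt\lambda\Big).
\end{equation}
The function $\GH$ is positive and blows up on the diagonal, and $\RH(x,x;\lambda)\to\infty$ as $x\to\partial U$ \cite[Lemma 2.2]{dPMRW}. Hence $H$ has compact sublevel sets and attains its minimum. The minimum may be degenerate, so we use a variational argument.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $\mathcal U$ be the component containing a minimizer of a set $\{H<c'\}$, where $c'>\min H$ is a regular value. For $\ba\in\overline{\mathcal U}$, take the varicosities of section~\ref{sec:exact}. Let $u$ solve $\Delta u=\lambda u$ in $E$, with $\partial_\nu u=0$ on $\partial U$ and $u=\eps\theta$ on every $\partial V_n$. Define
\[
\mathcal E(\ba):=\int_E(|\nabla u|^2+\lambda u^2)\,dx+\theta^2(\lambda\eps^2-1)\sum_n|V_n| .
\]
If the varicosities move with outward normal velocity $X$, then by Hadamard's formula $\mathcal E$ changes at the rate
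\begin{equation}\label{had}
\sum_n\int_{\partial V_n}\big((\partial_\nu u)^2-\theta^2\big)X\,dS .
\end{equation}

To compute $\partial_\nu u$, let $\hat w:=p(w_1-w_0)$. Then $\Delta\hat w=\lambda\hat w$ and $pv+q\hat w=pw_1$. On the varicosities, \eqref{bc} gives $\hat w=v$ and $\partial_\nu\hat w=\theta-\theta\,\partial_\nu v$. In particular, $\hat w-u$ and $v-\eps\theta$ have the same boundary values there.

By \eqref{vrep}, $v-\eps\theta$ is a sum of single layer potentials with kernel $G$ and densities $\beta_n\cdot\omega$. Represent $\hat w-u$ in the same way with kernel $\GH$. In magnified variables, the trace operators of both representations are within $O(\eps)$ of $\cS$, and the normal derivative operators are within $O(\eps)$ of $\cN$. Both functions therefore have normal derivative $\frac23\beta_n\cdot\omega+O(\eps|\beta|)$ on $\partial V_n$. Since $1+\theta=1/q$, we get
\[
\partial_\nu u=\theta-\frac2{3q}\beta_n\cdot\omega+O(\eps|\beta|)\quad\text{on }\partial V_n .
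\]

Moving $a_n$ in a unit direction $e$ gives $X=e\cdot\omega+O(\eps)$ on $\partial V_n$ and $X=O(\eps)$ on the other varicosities. By \eqref{had} and \eqref{beta},
\[
\nabla_n\mathcal E=-\frac{16\pi\theta}{9q}\eps^2\big(\beta_n+O(\eps|\beta|)\big)=-4\pi\theta\eps^4\nabla_nH+O(\eps^5).
\]
The second equality shows that $-\mathcal E/(4\pi\theta\eps^4)$ equals $H+O(\eps)$ on $\overline{\mathcal U}$, up to an additive constant. For small $\eps$, this function thus has an interior minimum. At that point, the first equality gives $|\beta|\le C\eps|\beta|$, so $\beta=0$.
\end{proof}

\subsection{Independent firing in a ball}

Suppose the neurons fire independently, and let $\lambda_n$ be the sum of the two switching rates of the $n$-th neuron. The $s_n$ are then orthogonal eigenvectors of $Q$, and
\[
h_n(\ba)=\theta\big(4\pi\RH(a_n,a_n;\lambda_n)-\sqrt{\lambda_n}\big).
\]
Let $U=B(0,R_0)$ and $z=\sqrt\lambda R_0$. The Bessel series from \cite{SW}, quoted in \cite[section 4.1]{LS}, gives
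\[
\RH(x,x;\lambda)=\sum_{l\ge0}\frac{2l+1}{4\pi}\,\frac{zK_{l+3/2}(z)-lK_{l+1/2}(z)}{zI_{l+3/2}(z)+lI_{l+1/2}(z)}\,\frac{I_{l+1/2}(\sqrt\lambda|x|)^2}{|x|}.
\]
The numerators are positive, because $zK_{l+3/2}=zK_{l-1/2}+(2l+1)K_{l+1/2}$. Thus $\RH(x,x;\lambda)$ is a power series in $|x|^2$ with positive coefficients, and its gradient vanishes only at $x=0$. If $N\ge2$, then some $x_n$ is nonzero, and so $\nabla H(\bx)\ne0$. This completes the proof of Theorem~\ref{thm:exact}.

The same series gives an example for Proposition~\ref{prop:cong}. By \eqref{hsync}, two synchronous varicosities at different distances from the center of a ball have $h_1\ne h_2$.

\section{Discussion}

We have found how uniform the mean concentration can be made by choosing the shapes of small varicosities at noncritical positions. The coefficient $\theta^{(2)}$ of \cite{LS} is constant in space, so it appears in \eqref{LSexp} to have no bearing on spatial variation. However, its gradient in the positions rules out exact constancy for admissible shapes and fixes the membrane area needed for constancy to all orders. Firing correlations, which do not affect the leading order concentration, enter through this gradient. In a ball, two synchronous varicosities can produce an exactly constant mean. Two independent admissible varicosities at fixed positions cannot do so for small $\eps$.

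Our examples mark the limits of the model, and we do not suggest that real varicosities are tuned in this way. In particular, the wrinkles rely on the assumption that release per unit area of membrane is constant.

Some questions remain. Our constants are not uniform in $N$ or in the switching rates, and we have not treated unequal firing fractions. We have also not determined the least variation at a degenerate critical point of $H$. Finally, the proof of Theorem~\ref{thm:main} uses $m\ge3$, and it would be interesting to know whether the exponent $1/(m-1)$ persists for rougher varicosities.

\end{document}
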